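# Conjunctive Query Inseparability for $\mathcal{ALC}$ Ontologies without Signature Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Botoeva, Lutz, Ryzhikov, Wolter and Zakharyaschev proved that inseparability by conjunctive queries (CQs) is undecidable for $\mathcal{ALC}$ knowledge bases, and for $\mathcal{ALC}$ TBoxes when the queries are confined to a given signature. They left open whether this restriction is needed for TBoxes. We remove it: there is a fixed $\mathcal{ALC}$ TBox for which it is undecidable whether a given $\mathcal{ALC}$ TBox yields the same answers to all CQs over all ABoxes consistent with both. For knowledge bases, we exhibit a fixed ABox with three individuals for which it is undecidable whether a given $\mathcal{ELU}$ TBox adds any answer to a CQ, or to a rooted CQ. We also delimit the undecidability for TBoxes. Without signature restrictions, inseparability of $\mathcal{ALC}$ TBoxes by CQs or rooted CQs is 2NExpTime-complete if the TBoxes are consistent with the same ABoxes, if one contains the other, if one is in $\mathcal{EL}$, or if inconsistent ABoxes may be used to separate them.

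## 1 Introduction

Whenever an ontology used for querying data is revised or replaced by a module, one needs to know whether the answers to queries have changed. If they have not, the two ontologies are called *query inseparable*. For description logic knowledge bases (KBs), the data is given. For TBoxes, it ranges over all ABoxes that are consistent with both of them.

Botoeva et al. [5] showed that CQ-inseparability of an $\mathcal{EL}$ KB and an $\mathcal{ALC}$ KB is undecidable. They transferred this result to TBoxes, but only for queries in a restricted signature. The *full signature* case, in which ABoxes and queries may use any symbols, is among their open problems. It is different in nature, since unrestricted data can help a CQ to detect disjunctive information.

**Example 1.** Let $\mathcal T=\{\mathit{Parcel}\sqsubseteq \mathit{Inland}\sqcup \mathit{Overseas}\}$. Over the ABox $\{\mathit{Parcel}(a)\}$, no CQ distinguishes $\mathcal T$ from the empty TBox. Following an idea of Schaerf [13], add $\mathit{Inland}(b)$, $\mathit{Overseas}(c)$, $\mathit{next}(b,a)$ and $\mathit{next}(a,c)$. Then
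$$\exists x,y\,(\mathit{Inland}(x)\wedge \mathit{next}(x,y)\wedge \mathit{Overseas}(y))$$
follows with $\mathcal T$, but not without it.

This requires a sample of each alternative in the data. No such samples are consistent with $\mathcal T'=\{\mathit{Inland}\sqsubseteq\bot,\ \mathit{Overseas}\sqsubseteq\bot\}$, and $\mathcal T$ and $\mathcal T'$ are in fact CQ-inseparable. Indeed, over an ABox consistent with $\mathcal T'$, each of the two names is empty in some model of $\mathcal T$, so neither occurs in an entailed CQ.

We turn the first half of this example into a decision procedure and the second into an undecidability proof. Table 1 summarises the results. *Strict* inseparability is the variant in which inconsistent ABoxes are also admitted.

*Table 1: Full signature inseparability.*

| Ontologies compared | CQs | Rooted CQs |
|---|---|---|
| KBs $(\emptyset,\mathcal A_0)$ and $(\mathcal T,\mathcal A_0)$, with $\mathcal A_0$ fixed and $\mathcal T$ in $\mathcal{ELU}$ | undecidable | undecidable |
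| $\mathcal{ALC}$ TBoxes | undecidable, even with one TBox fixed | open |
| $\mathcal{ALC}$ TBoxes with the same consistent ABoxes, or one containing the other, or one in $\mathcal{EL}$ | 2NExpTime-complete | 2NExpTime-complete |
| $\mathcal{ALC}$ TBoxes, strict inseparability | 2NExpTime-complete | 2NExpTime-complete |

The second row is the main result and answers the question of [5] for CQs. The first row strengthens the undecidability theorems for KBs in [5]: the $\mathcal{EL}$ KB, which there depends on the instance, becomes a fixed ABox without a TBox. The third row shows that, unlike for KBs, undecidability with $\mathcal{EL}$ on one side does not survive the move to the full signature.

Section 2 fixes the terminology. Section 3 gives a homomorphism criterion for entailment between TBoxes. Section 4 proves both undecidability theorems from one lemma on distances in infinite words. Section 5 establishes the complexity bounds, and Sections 6 and 7 discuss related work and what remains open.

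## 2 Preliminaries

We use $\mathcal{ALC}$, Horn$\mathcal{ALC}$ and $\mathcal{EL}$ as defined in [5]. The logic $\mathcal{ELU}$ has the constructors $\top$, $\sqcap$, $\sqcup$ and $\exists R.C$. An *ABox* is a non-empty finite set of assertions $A(a)$ and $R(a,b)$, with $A$ a concept name and $R$ a role name. Its individuals denote themselves, and $\mathcal I_{\mathcal A}$ is the ABox $\mathcal A$ viewed as an interpretation. Homomorphisms between models of $\mathcal A$ are required to fix its individuals.

A CQ is *rooted* (an *rCQ*) if every variable is connected to an answer variable. A *UCQ* is a disjunction of CQs. We assume that every quantified variable occurs in an atom, and write $R^k(x,y)$ for an $R$-path of length $k$ with quantified inner variables. A *match* is a homomorphism from a CQ that sends the answer variables to the tuple under consideration.

An *$R$-component* of an interpretation or CQ is a connected component of its $R$-edges, ignoring directions. An interpretation is *finitely branching* if every element has finitely many successors.

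We use the following standard facts; see [5, Section 2] and [11].

- Consistency and CQ answering are decidable for $\mathcal{ALC}$ KBs, and concept satisfiability with respect to a TBox is in ExpTime.
- If an $\mathcal{ALC}$ KB does not entail $q(\bar a)$, for a UCQ $q$, then $q(\bar a)$ fails in a finitely branching model of the KB.
- Every $\mathcal{EL}$ KB has a *canonical model*, which maps homomorphically into all of its models.

Also, an $\mathcal{ELU}$ TBox is consistent with every ABox, since all names can be interpreted as total relations.

**Definition 2.** Let $\mathcal Q$ be a class of queries. A KB $(\mathcal T_1,\mathcal A)$ *$\mathcal Q$-entails* $(\mathcal T_2,\mathcal A)$ if $(\mathcal T_2,\mathcal A)\models q(\bar a)$ implies $(\mathcal T_1,\mathcal A)\models q(\bar a)$, for all $q\in\mathcal Q$ and all tuples $\bar a$ of individuals of $\mathcal A$. A TBox $\mathcal T_1$ *$\mathcal Q$-entails* $\mathcal T_2$ if this holds for every ABox $\mathcal A$ consistent with both. It does so *strictly* if this holds for every ABox. *Inseparability* means entailment in both directions.

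The non-strict notions are those of [5] for the full signature. An inconsistent KB is recognised by the query $N(x)$, with $N$ a fresh concept name. Hence two TBoxes are strictly (r)CQ-inseparable iff they are (r)CQ-inseparable and consistent with the same ABoxes.

## 3 A Model-Theoretic Criterion for Entailment between TBoxes

Say that $\mathcal T_1$ *dominates* $\mathcal T_2$ if, for every ABox $\mathcal A$ consistent with both and every finitely branching model $\mathcal I$ of $(\mathcal T_1,\mathcal A)$, some model of $(\mathcal T_2,\mathcal A)$ maps homomorphically into $\mathcal I$.

In [5], conditions of this kind characterise UCQ-entailment between KBs, whereas CQs require products of models. For TBoxes, a consistency assumption makes products unnecessary. The proof simulates a disjunction by auxiliary data, a device used in [8, 3].

**Theorem 3.** *Let $\mathcal T_1$ and $\mathcal T_2$ be $\mathcal{ALC}$ TBoxes.*

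1. *If $\mathcal T_1$ dominates $\mathcal T_2$, then $\mathcal T_1$ UCQ-entails, and so CQ- and rCQ-entails, $\mathcal T_2$.*
2. *Suppose that every ABox consistent with $\mathcal T_2$ is consistent with $\mathcal T_1$, or that $\mathcal T_2$ is in $\mathcal{EL}$. If $\mathcal T_1$ rCQ-entails $\mathcal T_2$, then $\mathcal T_1$ dominates $\mathcal T_2$.*

*Proof.* (1) If $(\mathcal T_1,\mathcal A)\not\models q(\bar a)$, take a finitely branching countermodel. Any model of $(\mathcal T_2,\mathcal A)$ that maps into it also refutes $q(\bar a)$.

(2) Suppose $\mathcal A$ and $\mathcal I$ violate domination, and let $\bar a=a_1,\dots,a_m$ list the individuals of $\mathcal A$. Take any model of $(\mathcal T_2,\mathcal A)$. Make all names outside $\mathcal T_2$ and $\mathcal A$ empty, and delete the elements not reachable from an individual. The result $\mathcal J$ is still a model.

Consider the finite induced subinterpretations $\mathcal F$ of $\mathcal J$ that contain $\bar a$ and in which every element is reachable from $\bar a$. They form a directed family with union $\mathcal J$. As $\mathcal I$ is finitely branching, each has only finitely many homomorphisms to $\mathcal I$. If each had at least one, then by compactness so would $\mathcal J$. Hence some $\mathcal F$ has none. Reading this $\mathcal F$ as a query, with answer variables for $\bar a$, gives an rCQ $q_{\mathcal F}$ such that $q_{\mathcal F}(\bar a)$ holds in the model we started from and fails in $\mathcal I$.

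If $\mathcal T_2$ is in $\mathcal{EL}$, start from the canonical model. Then $(\mathcal T_2,\mathcal A)\models q_{\mathcal F}(\bar a)$, which refutes rCQ-entailment.

Otherwise, first-order compactness yields finitely many such $\mathcal F_1,\dots,\mathcal F_k$ with $(\mathcal T_2,\mathcal A)\models\bigvee_i q_{\mathcal F_i}(\bar a)$. Viewed as an ABox, each $\mathcal F_i$ is consistent with $\mathcal T_2$, and hence with $\mathcal T_1$. Take fresh role names $W$ and $W_{i,l}$, for $i\le k$ and $l\le m$. Let $\mathcal A'$ consist of

- $\mathcal A$ and disjoint copies of $\mathcal F_1,\dots,\mathcal F_k$, where $a^i_l$ denotes the copy of $a_l$ in $\mathcal F_i$;
- the assertions $W(r,g_j)$, for new individuals $r,g_1,\dots,g_k$;
- the assertions $W_{i,l}(g_j,a_l)$ for $i=j$, and $W_{i,l}(g_j,a^i_l)$ for $i\ne j$.

With the quantified variables of the $q_{\mathcal F_i}$ renamed apart, define the rCQ
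$$q(x)=\exists y\,\bar x^1\cdots\bar x^k\Big(W(x,y)\wedge\bigwedge_{i\le k}\Big(q_{\mathcal F_i}(\bar x^i)\wedge\bigwedge_{l\le m}W_{i,l}(y,x^i_l)\Big)\Big).$$
Every model of $(\mathcal T_2,\mathcal A')$ satisfies some $q_{\mathcal F_j}(\bar a)$, and therefore satisfies $q(r)$ with $y=g_j$.

Now form the disjoint union of $\mathcal I$, models of $\mathcal T_1$ for the copies of the $\mathcal F_i$, and models of $\mathcal T_1$ containing $r,g_1,\dots,g_k$. Interpret the fresh roles exactly as in $\mathcal A'$. This is a model of $(\mathcal T_1,\mathcal A')$, and the same construction shows that $\mathcal A'$ is consistent with $\mathcal T_2$.

A match of $q(r)$ in this model would send $y$ to some $g_j$ and $\bar x^j$ to $\bar a$. Since $q_{\mathcal F_j}$ is rooted and contains no fresh role, it would be matched inside $\mathcal I$, which is impossible. Thus $\mathcal A'$ and $q$ refute rCQ-entailment. ∎

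## 4 Undecidability of CQ-Entailment and Inseparability

The separating queries in [5] spell out an entire tiling. Ours only specify one number: the distance from an instance of a concept name $B$ to an instance of a concept name $E$. Queries this simple can be controlled by a fixed ontology.

### 4.1 Unavoidable distances

A *labelled graph* $G=(V,\to,V_0,\ell)$ is a finite directed graph in which every vertex has a successor, together with a non-empty set $V_0\subseteq V$ and a map $\ell\colon V\to2^{\{B,E\}}$. A *run* is an infinite path $\pi=\pi_0\pi_1\cdots$ with $\pi_0\in V_0$. An integer $d$ *occurs* in $\pi$ if $B\in\ell(\pi_i)$, $E\in\ell(\pi_j)$ and $j-i=d$, for some $i,j\ge0$. It is *unavoidable* if it occurs in every run.

As in undecidability proofs for parametric temporal logics [1, 7], an unknown distance will serve as the length of a configuration.

**Lemma 4.** *From a deterministic Turing machine $M$ one can compute a labelled graph in which some $d>0$ is unavoidable if $M$ halts on the empty tape, and no integer is unavoidable otherwise.*

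*Proof.* We may assume that $M$ has a one-way infinite tape, never moves left of the first cell, and does not start in a halting state. Let $\Lambda$ consist of the tape symbols, the pairs of a state and a tape symbol, and a separator $\#$. Let $\Lambda_0$ be $\Lambda$ without the pairs that contain a halting state. Write $\square$ for the blank and $p$ for the pair of the initial state and $\square$.

For $N\ge2$, consider rows consisting of $\#$ and $N-1$ cells. The first row is $\#p\square^{N-2}$, and each later row results from the previous one by a step of $M$. A head that leaves the last cell disappears. A row with no head, or with a halting state, is repeated. The concatenation $x_0x_1\cdots$ of the rows satisfies
$$x_{t+N}=F(x_{t-1},x_t,x_{t+1})\qquad(t\ge1),$$
for a function $F\colon\Lambda^3\to\Lambda$ that is computable from $M$ and independent of $N$.

Let $x^N$ be this concatenation with the $\#$ at position $N$ replaced by a new symbol $\star$, which $F$ reads as $\#$. Put
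$$X=\{\#p\square^\omega\}\cup\{\#p\square^n{\star}z\mid n\ge0,\ z\in\Lambda_0^\omega\}.$$
If $M$ does not halt, then $x^N\in X$ for all $N\ge2$. If $M$ halts, then $x^N\notin X$ for all large $N$.

For $x\in X$, set $y_0=\star$ and $y_t=F(x_{t-1},x_t,x_{t+1})$ for $t\ge1$. Then, for $N\ge2$,
$$x_{t+N}=y_t\text{ for all }t\ge0\quad\text{iff}\quad x=x^N.\tag{$*$}$$
Indeed, $x^N$ satisfies these equations. Conversely, the equation for $t=0$ forces $x$ to begin with $\#p\square^{N-2}\star$, and the others determine all further symbols.

Identify $\Lambda\cup\{\star\}$ with $\{0,\dots,k-1\}$. Encode $x\in X$ by the word over $2^{\{B,E\}}$ whose position $kt+j$, for $0\le j<k$, contains $B$ iff $j=y_t$ and contains $E$ iff $j\ne x_t$. The distance $kN$ occurs in this word iff $y_t\ne x_{t+N}$ for some $t$. By $(*)$, this happens iff $x\ne x^N$.

These encodings are exactly the label sequences of the runs of a labelled graph. A vertex records $j$, the window $x_{t-1}x_tx_{t+1}$ (with a dummy first symbol if $t=0$), and whether $\star$ has been generated. This determines its label. After $j=k-1$ the window is shifted. The new symbol is $\square$ or $\star$ if $\star$ has not yet been generated, and any member of $\Lambda_0$ otherwise.

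Finally, add a disjoint component with a single run, which has $B$ only at position $0$ and $E$ exactly at the positions $kN$ with $N\ge2$. Only these numbers $kN$ can now be unavoidable, and $kN$ is unavoidable iff $x^N\notin X$. ∎

### 4.2 Undecidability for KBs with a fixed ABox and an empty TBox

Let
$$\mathcal A_0=\{A(a),\,B(b),\,E(e),\,R(a,a),\,R(a,b),\,R(a,e),\,R(b,b),\,R(e,e)\}.$$
Given a labelled graph $G$, take concept names $X^i_v$, for $v\in V$ and $i=1,2$. The $\mathcal{ELU}$ TBox $\mathcal T_G$ consists of
$$A\sqsubseteq\exists R.\bigsqcup_{v\in V_0}(X^1_v\sqcup X^2_v),\qquad X^i_v\sqsubseteq\exists R.\bigsqcup_{v\to w}X^i_w,\qquad X^i_v\sqsubseteq L\quad(L\in\ell(v)).$$
In any model of $\mathcal T_G$, an instance of $A$ has a successor that starts an infinite $R$-path carrying at least the labels of some run. The two copies of the auxiliary names keep them out of entailed CQs, as in Example 1.

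**Lemma 5.** *If some $d>0$ is unavoidable, then an rCQ over $\{B,E,R\}$ separates $(\emptyset,\mathcal A_0)$ and $(\mathcal T_G,\mathcal A_0)$. If no integer is unavoidable, then these KBs are CQ-inseparable.*

*Proof.* Let $d>0$ be unavoidable. By König's lemma, there is $K$ such that every run has an occurrence of $d$ starting at a position $i\le K$. Put
$$q(y)=\exists x,z\,\big(R^{K+1}(y,x)\wedge B(x)\wedge R^d(x,z)\wedge E(z)\big).$$
Every model of $(\mathcal T_G,\mathcal A_0)$ satisfies $q(a)$: traverse the loop at $a$ exactly $K-i$ times and then follow the run. But $q(a)$ fails in $\mathcal I_{\mathcal A_0}$, where $e$ is not reachable from $b$.

Now suppose that no integer is unavoidable and $(\mathcal T_G,\mathcal A_0)\models q(\bar c)$. For a run $\pi$ and $i\in\{1,2\}$, let $\mathcal I_{\pi,i}$ extend $\mathcal I_{\mathcal A_0}$ by a fresh infinite $R$-chain attached to $a$ by $R$. The element at position $j$ of the chain belongs to $X^i_{\pi_j}$ and to the names in $\ell(\pi_j)$. Each $\mathcal I_{\pi,i}$ is a model, so it satisfies $q(\bar c)$. Since $X^i_v$ is empty in $\mathcal I_{\pi,3-i}$, the query uses only $A$, $B$, $E$ and $R$.

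Call a variable a *$B$-source* if it occurs in a $B$-atom or is an answer variable assigned to $b$. Call it *$B$-marked* if a directed $R$-path of length $\ge0$ leads to it from a $B$-source. Define $E$-sources and $E$-marked variables analogously, using $e$. No match in any $\mathcal I_{\pi,i}$ sends a marked variable to $a$. Hence variables in $A$-atoms and answer variables assigned to $a$ are unmarked.

We claim that no variable $z$ has both marks. Suppose $z$ is reached in $k$ steps from a $B$-source $x$ and in $l$ steps from an $E$-source $y$. Choose a run $\pi$ in which $k-l$ does not occur, and a match $h$ in $\mathcal I_{\pi,1}$. Only $b$ and chain elements are reachable from instances of $B$, and only $e$ and chain elements from instances of $E$. So $h(z)$ lies on the chain, and therefore $h(x)$ and $h(y)$ do too. But then $k-l$ occurs in $\pi$, a contradiction.

Send the $B$-marked variables to $b$, the $E$-marked ones to $e$, and all others to $a$. Marks are inherited along $R$-atoms, so this is a match of $q(\bar c)$ in $\mathcal I_{\mathcal A_0}$. Thus $(\emptyset,\mathcal A_0)$ CQ-entails $(\mathcal T_G,\mathcal A_0)$. The other entailment is trivial. ∎

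Separability is recursively enumerable, because consistency and CQ answering are decidable. Lemmas 4 and 5 therefore give:

**Theorem 6.** *Given an $\mathcal{ELU}$ TBox $\mathcal T$ with one role name, it is $\Pi^0_1$-complete to decide whether $(\emptyset,\mathcal A_0)$ and $(\mathcal T,\mathcal A_0)$ are CQ-inseparable. The same holds for rCQs, and when queries are confined to any fixed signature containing $B$, $E$ and $R$.*

### 4.3 Undecidability for TBoxes with the full signature

To defeat the construction in Theorem 3, we keep samples of the separating queries out of the data. A fixed TBox will forbid any $R$-component that contains both $B$ and $E$. It will also supply an all-$B$ chain and an all-$E$ chain, which absorb the remaining queries. Let $\mathcal T_0$ be the $\mathcal{EL}$ TBox
$$A\sqsubseteq\exists P.B^*\sqcap\exists P.E^*,\qquad B^*\sqsubseteq B\sqcap\exists R.B^*,\qquad E^*\sqsubseteq E\sqcap\exists R.E^*.$$
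The TBox $\mathcal T_{\rm fix}$ extends $\mathcal T_0$ by $B\sqsubseteq M_1\sqcup M_2$ and, for $i=1,2$,
$$M_i\sqsubseteq\forall R.M_i,\quad \exists R.M_i\sqsubseteq M_i,\quad M_i\sqcap E\sqsubseteq\bot,\quad Y_i\sqsubseteq\bot,\quad \exists U_i.\top\sqsubseteq\bot.$$
The Horn$\mathcal{ALC}$ TBox $\mathcal T_{\rm horn}$ has $B\sqsubseteq M_1$ in place of $B\sqsubseteq M_1\sqcup M_2$. Neither TBox depends on $G$.

Let $V=\{1,\dots,|V|\}$. Modify $\mathcal T_G$ by replacing $R$ with $P$ in its first inclusion, and replacing each $X^i_v$ with the concept
$$Y_i\sqcap\underbrace{\exists U_i.\cdots\exists U_i.}_{v\text{ times}}Y_i.$$
Let $\mathcal T_G^+$ be the union of the result with $\mathcal T_0$; this is an $\mathcal{ELU}$ TBox. Put $\mathcal T_G^\bot=\mathcal T_G^+\cup\{M_1\sqsubseteq\bot,\ M_2\sqsubseteq\bot\}$.

A *$B^*$-chain* is an infinite $R$-chain whose elements are all in $B^*$ and $B$; *$E^*$-chains* are analogous. The canonical model $\mathcal C$ of $(\mathcal T_0,\mathcal A)$ arises from $\mathcal I_{\mathcal A}$ as follows.

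- To each individual in $A$, attach by $P$ a fresh $B^*$-chain and a fresh $E^*$-chain.
- Add each individual in $B^*$ to $B$ and attach to it, by $R$, a fresh $B^*$-chain. Do the same for $E^*$ and $E$.

For a run $\pi$, let $\mathcal C_{\pi,i}$ extend $\mathcal C$ by attaching to each individual in $A$, by $P$, a further infinite $R$-chain, its *run chain*. The element at position $j$ is in $Y_i$ and in the names of $\ell(\pi_j)$. It also starts a fresh $U_i$-path of length $\pi_j$, whose last element is in $Y_i$ and whose inner elements are unlabelled.

Call $\mathcal A$ *admissible* if it mentions none of $Y_1,Y_2,U_1,U_2$ and no $R$-component of $\mathcal C$ meets both $B$ and $E$. Every ABox consistent with $\mathcal T_{\rm fix}$ or $\mathcal T_{\rm horn}$ is admissible, because $\mathcal C$ maps into every model and each $M_i$ is a union of $R$-components there. If $\mathcal A$ is admissible, then every $\mathcal C_{\pi,i}$ is a model of $(\mathcal T_G^+,\mathcal A)$. It also satisfies $\mathcal T_G^\bot$ if $\mathcal A$ mentions neither $M_1$ nor $M_2$.

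**Lemma 7.** *Let $\mathcal A$ be admissible and suppose no integer is unavoidable. If a CQ $q(\bar a)$ holds in all $\mathcal C_{\pi,i}$, then it holds in $\mathcal C$.*

*Proof.* The names $Y_i$ and $U_i$ are empty in $\mathcal C_{\pi,3-i}$, so they do not occur in $q$. In particular, no match uses a fresh element of a $U_i$-path.

Suppose an $R$-component of $q$ contains atoms $B(x)$ and $E(z)$. Take an undirected $R$-path from $x$ to $z$, and let $d$ be its number of forward steps minus its number of backward steps. Choose a run $\pi$ in which $d$ does not occur. A match in $\mathcal C_{\pi,1}$ sends the component into an $R$-component of $\mathcal C$ or into a run chain. The former contradicts admissibility and the latter makes $d$ occur in $\pi$. So $q$ has no such component.

Take any match in any $\mathcal C_{\pi,1}$. Consider an $R$-component of $q$ that is sent into the run chain of an individual $c$. If it has no $E$-atom, move it, keeping positions, onto the $B^*$-chain attached to $c$ by $P$. Otherwise it has no $B$-atom, and we move it onto the corresponding $E^*$-chain.

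The only facts about the run chain that the match can use are its labels $B$ and $E$, its $R$-edges, and the $P$-edge from $c$ to position $0$. Hence all atoms remain satisfied. Moving all such components gives a match in $\mathcal C$. ∎

**Lemma 8.** *Let $\mathcal A$ be admissible and mention neither $M_1$ nor $M_2$. Then $\mathcal A$ is consistent with $\mathcal T_{\rm fix}$ and $\mathcal T_{\rm horn}$, and every CQ $q(\bar a)$ entailed by $(\mathcal T_{\rm fix},\mathcal A)$ holds in $\mathcal C$.*

*Proof.* Let $\mathcal C^i$ be $\mathcal C$ with $M_i$ interpreted as the union of the $R$-components that meet $B$. Both $\mathcal C^1$ and $\mathcal C^2$ satisfy $\mathcal T_{\rm fix}$, and $\mathcal C^1$ satisfies $\mathcal T_{\rm horn}$. A CQ that holds in both contains neither $M_1$ nor $M_2$, and so holds in $\mathcal C$. ∎

**Theorem 9.** *With no restriction on the signatures of ABoxes and queries, the following problems are $\Pi^0_1$-complete:*

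1. *whether a given $\mathcal{ALC}$ TBox is CQ-inseparable from $\mathcal T_{\rm fix}$;*
2. *whether $\mathcal T_{\rm horn}$ CQ-entails a given $\mathcal{ELU}$ TBox, and whether it does so strictly.*

*Proof.* Membership in $\Pi^0_1$ follows as before. Let $G$ be obtained from $M$ by Lemma 4. We use $\mathcal T_G^\bot$ for (1) and $\mathcal T_G^+$ for (2).

Suppose $M$ halts, and let $d>0$ be unavoidable. The ABox $\{A(a)\}$ is admissible and consistent with all four TBoxes. Over it, $\mathcal T_G^+$ and $\mathcal T_G^\bot$ entail
$$\exists x,z\,\big(B(x)\wedge R^d(x,z)\wedge E(z)\big).$$
This CQ is false in every model of $\mathcal T_{\rm fix}$ or $\mathcal T_{\rm horn}$. So both answers are negative.

Suppose $M$ does not halt, and let $\mathcal A$ be consistent with the two TBoxes being compared. Then $\mathcal A$ is admissible, and in case (1) it mentions neither $M_1$ nor $M_2$. All four TBoxes contain $\mathcal T_0$, so over $\mathcal A$ they entail every CQ true in $\mathcal C$. By Lemma 7, the TBox built from $G$ entails no others. In case (1), the same holds for $\mathcal T_{\rm fix}$ by Lemma 8. So both answers are positive.

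Finally, the two notions in (2) coincide. An $\mathcal{ELU}$ TBox is consistent with every ABox, and an ABox inconsistent with $\mathcal T_{\rm horn}$ cannot refute entailment by $\mathcal T_{\rm horn}$. ∎

## 5 Decidability of (r)CQ-Inseparability under Consistency Assumptions

In Theorem 9, the entailing TBox rules out ABoxes that the other TBox permits. We now show that this is necessary.

**Theorem 10.** *For $\mathcal{ALC}$ TBoxes $\mathcal T_1,\mathcal T_2$, the full signature and $\mathcal Q\in\{\mathrm{CQ},\mathrm{rCQ}\}$, the following problems are 2NExpTime-complete:*

1. *whether $\mathcal T_1$ $\mathcal Q$-entails $\mathcal T_2$, provided that every ABox consistent with $\mathcal T_2$ is consistent with $\mathcal T_1$;*
2. *$\mathcal Q$-inseparability, under any one of these assumptions: the TBoxes are consistent with the same ABoxes, $\mathcal T_1\subseteq\mathcal T_2$, or $\mathcal T_1$ is in $\mathcal{EL}$;*
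3. *strict $\mathcal Q$-inseparability, without further assumptions.*

*The lower bounds hold even if $\mathcal T_1=\emptyset$ and $\mathcal T_2$ is consistent with every ABox.*

### 5.1 2NExpTime upper bound

It suffices to decide domination in 2NExpTime. Parts (1) and (2) then follow from Theorem 3, since $\mathcal T_2$ trivially entails $\mathcal T_1$ if $\mathcal T_1\subseteq\mathcal T_2$. For (3), we also test whether the TBoxes are consistent with the same ABoxes. Names outside the TBoxes are irrelevant to this test, and for a finite signature it can be done in doubly exponential time by [5, Section 6].

Write concepts using only $\top$, $\neg$, $\sqcap$ and $\exists$, and let $\mathsf{cl}$ be the set of subconcepts of $\mathcal T_1\cup\mathcal T_2$. The *type* of an element is the set of members of $\mathsf{cl}$ that it satisfies. A *$\mathcal T_i$-type* is a type realised in a model of $\mathcal T_i$. These types are computable in exponential time.

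Write $t\to_R t'$ if $C\in t'$ and $\exists R.C\in\mathsf{cl}$ imply $\exists R.C\in t$. A *witness* for $\exists R.C$ in a $\mathcal T_i$-type $t$ is a $\mathcal T_i$-type $t'$ with $C\in t'$ and $t\to_R t'$. Every $\exists R.C\in t$ has one.

We build models in the usual way. Assign $\mathcal T_i$-types to elements, interpret the concept names in $\mathsf{cl}$ accordingly, let all $R$-edges respect $\to_R$, and give every existential restriction a successor that carries a witness. By induction on concepts, every element has its assigned type, so the result is a model of $\mathcal T_i$.

For a finitely branching $\mathcal I$, we define increasing sets $\mathrm{Ex}_k(d)$ of $\mathcal T_2$-types *excluded* at an element $d$. Put $\mathrm{Ex}_0(d)=\emptyset$. A *$k$-reason* for $t$ at $d$ is

- a concept name $A\in t$ with $d\notin A^{\mathcal I}$, or
- some $\exists R.C\in t$ all of whose witnesses lie in $\mathrm{Ex}_k(e)$, for every $R$-successor $e$ of $d$.

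Let $\mathrm{Ex}_{k+1}(d)$ consist of the types with a $k$-reason at $d$, and let $\mathrm{Ex}(d)=\bigcup_k\mathrm{Ex}_k(d)$.

**Lemma 11.** *Let $\mathcal I$ be a finitely branching model of $\mathcal A$. Some model of $(\mathcal T_2,\mathcal A)$ maps homomorphically into $\mathcal I$ iff the individuals $a$ can be assigned $\mathcal T_2$-types $\tau(a)\notin\mathrm{Ex}(a)$ such that $A\in\tau(a)$ whenever $A(a)\in\mathcal A$ and $A\in\mathsf{cl}$, and $\tau(a)\to_R\tau(b)$ whenever $R(a,b)\in\mathcal A$.*

*Proof.* Let $h$ be such a homomorphism. By induction on $k$, the type of an element $d$ is never in $\mathrm{Ex}_k(h(d))$. So the types of the individuals are as required.

Conversely, suppose $t\notin\mathrm{Ex}(d)$. Then all concept names in $t$ hold at $d$. Moreover, each $\exists R.C\in t$ has a witness $t'$ with $t'\notin\mathrm{Ex}(e)$ for some $R$-successor $e$ of $d$. Otherwise, as there are finitely many pairs $(e,t')$, the restriction would be a $k$-reason for some $k$.

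Start from $\mathcal A$, giving $a$ the type $\tau(a)$ and the image $a$. Repeatedly add fresh successors with types $t'$ and images $e$ as just found. Interpret names outside $\mathsf{cl}$ as in $\mathcal A$. This produces the model and the homomorphism. ∎

A *label* is a pair $(s,f)$, where $s$ is a $\mathcal T_1$-type and $f$ is a partial function on $\mathcal T_2$-types. Each $f(t)$ must be a concept name in $t\setminus s$ or an existential restriction in $t$. Write $(s,f)\to_R(s',f')$ if $s\to_R s'$ and, whenever $f(t)=\exists R.C$, all witnesses for $\exists R.C$ in $t$ belong to $\operatorname{dom}f'$.

Let $\mathcal V_0$ consist of the labels $(s,\emptyset)$. Let $\mathcal V_{k+1}$ consist of the labels $(s,f)$ such that, for every $\exists R.C\in s$, there is $(s',f')\in\mathcal V_k$ with $C\in s'$ and $(s,f)\to_R(s',f')$. Since $\mathcal V_0\subseteq\mathcal V_1$, these sets increase. The members of their union are called *viable*.

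A *state* is a triple $\sigma=(s,f,u)$ with $(s,f)$ viable and $u$ a $\mathcal T_2$-type. We extend $\to_R$ to states by requiring it of both the labels and the third components. A *solution* is a map $\tau$ from states to $\mathcal T_2$-types such that

- $\tau(s,f,u)\notin\operatorname{dom}f$;
- $\tau(s,f,u)$ contains all concept names in $s\cap u$;
- $\sigma\to_R\sigma'$ implies $\tau(\sigma)\to_R\tau(\sigma')$, for every role name $R$ of $\mathcal T_1\cup\mathcal T_2$.

**Lemma 12.** *$\mathcal T_1$ dominates $\mathcal T_2$ iff there is a solution.*

*Proof.* ($\Leftarrow$) Let $\tau$ be a solution, $\mathcal I$ a finitely branching model of $(\mathcal T_1,\mathcal A)$, and $\mathcal J$ a model of $(\mathcal T_2,\mathcal A)$. Let $s_d$ be the type of $d$ in $\mathcal I$. For $t\in\mathrm{Ex}(d)$, let $f_d(t)$ be a $k$-reason for $t$ at $d$ with $k$ minimal. Let $f_d^k$ be the restriction of $f_d$ to $\mathrm{Ex}_k(d)$.

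If $(d,e)\in R^{\mathcal I}$, then $(s_d,f_d^{k+1})\to_R(s_e,f_e^k)$. By induction, $(s_d,f_d^k)\in\mathcal V_k$ for all $d$ and $k$. As $f_d=f^k_d$ for large $k$, the label $(s_d,f_d)$ is viable, and $(s_d,f_d)\to_R(s_e,f_e)$ for all $(d,e)\in R^{\mathcal I}$.

Let $u_a$ be the type of $a$ in $\mathcal J$. The assignment $a\mapsto\tau(s_a,f_a,u_a)$ satisfies the conditions of Lemma 11. For roles outside the TBoxes, those conditions are vacuous.

($\Rightarrow$) If there are no states, the empty map is a solution. Otherwise, let $n$ be the number of maps from states to $\mathcal T_2$-types. Define an ABox $\mathcal A$ with individuals $(\sigma,i)$, for states $\sigma=(s,f,u)$ and $0\le i\le n$. It asserts of $(\sigma,i)$ the concept names in $s\cap u$, and one fresh name so that every individual occurs. For each role name $R$ of the TBoxes, it contains
$$R\big((\sigma,i),(\sigma',j)\big)\qquad\text{whenever }\sigma\to_R\sigma'\text{ and }i>j.$$
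The components $u$ show that $\mathcal A$ is consistent with $\mathcal T_2$.

We build a finitely branching model $\mathcal I$ of $(\mathcal T_1,\mathcal A)$ in which every element has a *height* $k$ and a label in $\mathcal V_k$. Choose $K$ such that $\mathcal V_K$ contains all viable labels. Give $((s,f,u),i)$ the label $(s,f)$ and the height $K+i$. For each element with label $(s,f)$ and height $k$, and each $\exists R.C\in s$, add a fresh $R$-successor of height $k'=\max(k-1,0)$. Give it a label $(s',f')\in\mathcal V_{k'}$ with $C\in s'$ and $(s,f)\to_R(s',f')$. The first components of the labels serve as types.

All edges respect $\to_R$ on labels, and all successors of an element of positive height have smaller height. By induction on $k$, an element $d$ of height $k$ with label $(s,f)$ therefore has $\operatorname{dom}f\subseteq\mathrm{Ex}_k(d)$.

Domination and Lemma 11 now give an assignment $\tau$ of types to the individuals. Among the $n+1$ maps $\tau(\cdot,i)$, two coincide, say for $i>j$. This common map satisfies the first two conditions on solutions. The edges from level $i$ to level $j$ give the third. ∎

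There are at most doubly exponentially many labels, so the states and the relations $\to_R$ are computable in doubly exponential time. Guessing and checking a solution decides domination in 2NExpTime.

### 5.2 2NExpTime lower bound

We first allow hidden concept names and show how to eliminate them. Let $\mathcal T$ be a TBox over $\Sigma\cup\Gamma$, where $\Gamma$ is a non-empty finite set of concept names disjoint from the finite signature $\Sigma$. Call $\mathcal T$ *$\Sigma$-trivial* if, for every finite $\Sigma$-interpretation $\mathcal F$, some model of $\mathcal T$ contains all elements and facts of $\mathcal F$ and has a $\Sigma$-homomorphism to $\mathcal F$ that is the identity on $\mathcal F$.

We adapt the hiding technique of [12] and [5, Section 4.3] so that it needs no axioms in the other TBox. Take fresh role names $S$ and $U_X$, for $X\in\Gamma$, and fresh concept names $Z$ and $\mathit{Off}$. Put
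$$H_X=\exists U_X.(\exists S.Z\sqcap\forall S.Z),$$
and let $D$ be the conjunction of all $\exists U_X.\exists S.Z$. Obtain $C^\sharp$ from $C$ by relativising its role restrictions to $D$ and then replacing each $X\in\Gamma$ by $H_X$. Let
$$\mathcal T^\sharp=\{D\sqcap C_1^\sharp\sqsubseteq C_2^\sharp\sqcup \mathit{Off}\mid C_1\sqsubseteq C_2\in\mathcal T\}.$$
This TBox has polynomial size. It is consistent with every ABox, since $\mathit{Off}$ can hold everywhere.

**Lemma 13.** *The empty TBox dominates $\mathcal T^\sharp$ iff $\mathcal T$ is $\Sigma$-trivial.*

*Proof.* Let $\mathcal K|D$ be the restriction of an interpretation $\mathcal K$ to $D^{\mathcal K}$, with each $X\in\Gamma$ true at the elements that satisfy $H_X$ in $\mathcal K$. If $\mathit{Off}$ is empty and $D$ is not, then $\mathcal K\models\mathcal T^\sharp$ iff $\mathcal K|D\models\mathcal T$.

($\Rightarrow$) Given $\mathcal F$, let $\mathcal A$ consist of its facts, $S(o,o')$, $Z(o')$, and $U_X(d,o)$ for all $d$ in $\mathcal F$ and $X\in\Gamma$, where $o$ and $o'$ are new. Some model $\mathcal K$ of $(\mathcal T^\sharp,\mathcal A)$ maps into $\mathcal I_{\mathcal A}$, so $\mathit{Off}$ is empty in $\mathcal K$. Homomorphisms preserve $D$, and in $\mathcal I_{\mathcal A}$ it holds exactly on $\mathcal F$. Hence $\mathcal K|D$ is the required model.

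($\Leftarrow$) Given $\mathcal A$, it suffices to find a model of $(\mathcal T^\sharp,\mathcal A)$ that maps into $\mathcal I_{\mathcal A}$. If $D$ is empty in $\mathcal I_{\mathcal A}$, take $\mathcal I_{\mathcal A}$ itself. Otherwise, let $\mathcal F$ be its $\Sigma$-reduct restricted to $D$. Take a model $\mathcal J$ of $\mathcal T$ and a map $h\colon\mathcal J\to\mathcal F$ as given by $\Sigma$-triviality, where the elements of $\mathcal J$ outside $\mathcal F$ are fresh. Form the union of $\mathcal I_{\mathcal A}$ and the $\Sigma$-reduct of $\mathcal J$, and extend it to $\mathcal K$ as follows.

- Give each individual that has an $S$-successor a fresh unlabelled $S$-successor.
- For each $d$ in $\mathcal J$ and $X\in\Gamma$, add a fresh $U_X$-successor $d_X$ with a fresh $S$-successor in $Z$. If $d\notin X^{\mathcal J}$, give $d_X$ a second, unlabelled, $S$-successor.

Every $h(d)$ satisfies $D$ in $\mathcal I_{\mathcal A}$. So $h$ and the identity on individuals extend to a homomorphism from $\mathcal K$ to $\mathcal I_{\mathcal A}$. In particular, no individual outside $\mathcal F$ satisfies $D$ in $\mathcal K$. The elements added in the two steps above have no $U_X$-successors, so $D^{\mathcal K}$ is the domain of $\mathcal J$.

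The concept $\exists S.Z\sqcap\forall S.Z$ holds exactly at the $d_X$ with $d\in X^{\mathcal J}$. Thus $\mathcal K|D$ agrees with $\mathcal J$ on $\Sigma\cup\Gamma$, and $\mathcal K\models\mathcal T^\sharp$. ∎

We reduce the following tiling problem. The input is a finite set $\mathfrak T$ of tiles, relations $\Theta_0,\Theta_1\subseteq\mathfrak T^2$, a tile $T_0$, and $n\ge1$ in unary. Let $K=2^{2^n}$, $e_0=(1,0)$ and $e_1=(0,1)$. A *tiling* is a map $\theta\colon\mathbb Z_K^2\to\mathfrak T$ with $\theta(0,0)=T_0$ and $(\theta(p),\theta(p+e_c))\in\Theta_c$ for all $p$ and $c\in\{0,1\}$. Deciding whether a tiling exists is 2NExpTime-hard [4, Section 6.1]. The initial row segment prescribed there can be enforced from $T_0$ by numbered copies of its tiles.

As in [6], the data represents the grid, with coordinates stored in binary trees. As in [5, Section 5.3], the TBox guesses defects. Let $m=n+1$. Read an *address* $\alpha\in\{0,1\}^m$ as a pair $(c,i)$ with $c\in\{0,1\}$ and $i<2^n$, and let $p[\alpha]$ be bit $i$ of coordinate $c$ of $p$. Call $(\alpha_1,\alpha_2,b_1,b_2,b_1',b_2')$ a *$c$-violation* if one of the following holds:

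- $\alpha_1=(1-c,i)$ for some $i$, and $b_1\ne b_1'$;
- $\alpha_1=(c,0)$ and $b_1=b_1'$;
- $\alpha_1=(c,i)$ and $\alpha_2=(c,i+1)$ for some $i$, and exactly one of $b_2\ne b_2'$ and $(b_1,b_1')=(1,0)$ holds.

Incrementing a number flips bit $0$, and flips bit $i+1$ exactly when bit $i$ changes from $1$ to $0$. Hence $p'\ne p+e_c$ iff $(\alpha_1,\alpha_2,p[\alpha_1],p[\alpha_2],p'[\alpha_1],p'[\alpha_2])$ is a $c$-violation for some $\alpha_1,\alpha_2$.

Let $\Sigma$ consist of the role names $R_0,R_1,P_0,P_1$ and the concept names $O,B_0,B_1$. An element *stores $b$ at $\alpha$* if it starts a path of $P_0$- and $P_1$-edges whose indices spell $\alpha$ and which ends in $B_b$.

The set $\Gamma$ consists of the remaining concept names used below. Among them, $G_{j,1},\dots,G_{j,m}$ encode an address $\alpha_j$ at each element, for $j=1,2$. For $\bar b=(b_1,b_2,b_1',b_2')$, let $\Phi_{c,\bar b}$ be a polynomial-size Boolean combination of these names saying that $(\alpha_1,\alpha_2,\bar b)$ is a $c$-violation. Define the concept
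$$\mathit{Err}=(O\sqcap Q_0^{1,1})\sqcup\bigsqcup_{c,\bar b}\Big(\Phi_{c,\bar b}\sqcap Q_0^{1,b_1}\sqcap Q_0^{2,b_2}\sqcap\exists R_c.\big(W\sqcap Q_0^{1,b_1'}\sqcap Q_0^{2,b_2'}\big)\Big).$$
The TBox $\mathcal T$ contains the following inclusions, for $1\le k\le m$, $j\in\{1,2\}$, $b,c\in\{0,1\}$ and role names $\rho\in\Sigma$:
$$B_0\sqcup B_1\sqsubseteq L_m,\qquad\exists P_0.L_k\sqcap\exists P_1.L_k\sqsubseteq L_{k-1},\tag{1}$$
$$L_0\sqsubseteq \mathit{Err}\sqcup\bigsqcup_{T\in\mathfrak T}X_T,\qquad L_0\sqcap O\sqsubseteq \mathit{Err}\sqcup X_{T_0},\tag{2}$$
$$X_T\sqcap\exists R_c.X_{T'}\sqsubseteq\bot\qquad\text{for }(T,T')\notin\Theta_c,\tag{3}$$
$$G_{j,k}\sqsubseteq\forall\rho.(\neg W\sqcup G_{j,k}),\qquad\neg G_{j,k}\sqsubseteq\forall\rho.(\neg W\sqcup\neg G_{j,k}),\tag{4}$$
$$Q^{j,b}_{k-1}\sqsubseteq\big(\neg G_{j,k}\sqcap\exists P_0.(W\sqcap Q^{j,b}_k)\big)\sqcup\big(G_{j,k}\sqcap\exists P_1.(W\sqcap Q^{j,b}_k)\big),\qquad Q^{j,b}_m\sqsubseteq B_b.\tag{5}$$
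By (4), successors in $W$ inherit both addresses. By (4) and (5), an instance of $Q_0^{j,b}$ stores $b$ at its address $\alpha_j$.

**Lemma 14.** *$\mathcal T$ is $\Sigma$-trivial iff there is a tiling.*

*Proof.* ($\Rightarrow$) Let $\mathcal F$ be the torus $\mathbb Z_K^2$, with $R_c$-edges from $p$ to $p+e_c$ and with $O$ at the origin. Attach to each $p$ a full binary tree that stores exactly $p[\alpha]$ at each $\alpha$. Take a model $\mathcal J$ and a $\Sigma$-homomorphism $h$ as given by $\Sigma$-triviality. By (1), every $p$ is in $L_0$.

No $p$ satisfies $\mathit{Err}$. Applying $h$ to the first disjunct would show that the origin stores a $1$ in $\mathcal F$. Applying it to any other disjunct would give a $c$-violation between $p$ and $p+e_c$. By (2), we can therefore choose for each $p$ a tile $T$ with $p\in X_T^{\mathcal J}$, taking $T_0$ at the origin. By (3), this is a tiling.

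($\Leftarrow$) Let $\theta$ be a tiling and $\mathcal F$ a finite $\Sigma$-interpretation. Interpret the $L_k$ in $\mathcal F$ as the least sets satisfying (1). Each $d\in L_0$ stores at least one bit at every address. Choosing one bit per address defines a point $\mathrm{val}(d)\in\mathbb Z_K^2$.

Call $d\in L_0$ *faulty* if $d\in O$ and $\mathrm{val}(d)\ne(0,0)$, or if $d$ has an $R_c$-successor $e\in L_0$ with $\mathrm{val}(e)\ne\mathrm{val}(d)+e_c$. Put each non-faulty $d\in L_0$ into $X_{\theta(\mathrm{val}(d))}$.

For each faulty $d$, choose addresses and bits that exhibit a fault, and encode the addresses at $d$.

- For a fault of the first kind, attach to $d$ a fresh path storing $1$ at $\alpha_1$.
- For a fault of the second kind, attach to $d$ two fresh paths storing $b_j$ at $\alpha_j$. Also attach a fresh $R_c$-successor $d'$, with two fresh paths storing $b_j'$ at $\alpha_j$.

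Put all fresh elements into $W$ and give them the addresses of $d$. On a path storing $b$ at $\alpha_j$, put the element at distance $k$ from its start into $Q_k^{j,b}$, for $0\le k\le m$. Put its last element into $L_m$ as well. No further memberships are added.

Map $d'$ to $e$, and each fresh path to a path in $\mathcal F$ that stores the same bit at the same address. This extends the identity on $\mathcal F$ to a $\Sigma$-homomorphism.

It remains to check the inclusions. The only fresh elements in any $L_k$ are the ends of paths. As $m\ge2$, their predecessors are fresh and have just one successor, so (1) still holds. Faulty elements satisfy $\mathit{Err}$, and only non-faulty ones carry tiles, which gives (2) and (3). Inclusions (4) and (5) hold by construction. ∎

By Theorem 3 and Lemmas 13 and 14, the empty TBox (r)CQ-entails $\mathcal T^\sharp$ iff there is a tiling. The converse entailment is trivial, and both TBoxes are consistent with every ABox. This proves all lower bounds in Theorem 10.

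## 6 Related Work

The closest work is [5], which supplies the definitions and the open problem. Its theorem for TBoxes allows the full ABox signature in the case of CQs, but restricts the query signature. Theorem 9 removes that restriction. It gives up having one TBox in $\mathcal{EL}$, which Theorem 10 shows to be unavoidable.

Jung, Lutz, Martel and Schneider [10] prove 2ExpTime-completeness of CQ-inseparability for Horn logics up to Horn-$\mathcal{ALCHIF}$. They also consider the strict variant, under the name of entailment with inconsistent ABoxes, and obtain the same complexity. For full signature CQ-inseparability in $\mathcal{ALC}$, this choice makes the difference between decidability and undecidability.

Jung, Lutz and Marcinkowski [9] show that CQ-conservativity is undecidable for linear existential rules, and for guarded rules even over the empty rule set. Their reductions use restricted schemas and rules that lie outside $\mathcal{ALC}$.

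Section 5.1 treats type assignments as solutions of a constraint satisfaction problem, following the approach of [12, 2]. The containment problems shown 2NExpTime-complete by Bourhis and Lutz [6] differ from ours in that their queries are part of the input.

## 7 Conclusion and Future Work

CQ-inseparability of $\mathcal{ALC}$ TBoxes is undecidable without any signature restriction, even when one TBox is fixed. For KBs, a fixed ABox and an empty TBox on one side suffice. For TBoxes over the full signature, the problem becomes 2NExpTime-complete once they are consistent with the same ABoxes. In particular, strict CQ-inseparability is decidable although strict CQ-entailment is not.

We have not settled non-strict inseparability by *rooted* CQs for arbitrary $\mathcal{ALC}$ TBoxes. The separating query in Theorem 9 is Boolean. Rooting it as in Lemma 5 would require attaching the chains by $R$, which puts $B$ and $E$ into one $R$-component and so violates $\mathcal T_{\rm fix}$.
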